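\documentclass{article}
\usepackage{amsmath,amsfonts}
\usepackage[english]{babel}

\def\E{{\bf E}}
\def\Pb{{\bf P}}
\def\Var{{\bf Var}}
\def\xb{{\bf x}}
\def\yb{{\bf y}}
\def\Xb{{\bf X}}
\def\n{\noindent}
\def\tod{\stackrel{{\rm d}}{\longrightarrow}}
\def\done{\ $\sqcup\mkern-12mu\sqcap$\medskip}

\begin{document}

\title{On Pitman optimality of multivariate Spearman's rho:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theorem of Nazarov and Stepanova on the alternatives for which a multivariate
Spearman's test of independence is Pitman optimal is given a short, self-contained
proof. The statistic is written exactly as an average of one polynomial in the ranks,
and the optimal dependence function is shown to be the integral of that polynomial.
The tools are the law of large numbers, the central limit theorem for bounded
variables, and the Cauchy--Schwarz inequality.
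\end{abstract}

\section{Introduction}

Rank correlation coefficients give distribution-free tests of the hypothesis that the
coordinates of a random vector are independent. In three or more dimensions several
such coefficients compete, and it is useful to know against which alternatives each of
them cannot be improved.

Consider a sample $\Xb_i=(X_{i1},\ldots,X_{im})$, $i=1,\ldots,n$, from an absolutely
continuous $m$-variate distribution, where $m,n\geq 2$. Write $R_{1j},\ldots,R_{nj}$ for
the ranks of $X_{1j},\ldots,X_{nj}$. We study the statistic
\begin{gather}\label{S}
S_{m,n}=\frac{1}{C_{m,n}}\left\{\frac1n\sum_{i=1}^n\prod_{j=1}^m(n+1-R_{ij})
-\left(\frac{n+1}{2}\right)^m\right\},
\end{gather}
where $C_{m,n}=n^{-1}\sum_{i=1}^n i^m-((n+1)/2)^m$. For $m=2$ this is Spearman's rho.
Two other common extensions are $W_{m,n}$, which has $R_{ij}$ in place of $n+1-R_{ij}$
in (\ref{S}), and the average $V_{m,n}$ of all pairwise Spearman coefficients. Their
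limit distributions and efficiencies are treated in \cite{joe}, \cite{quessy},
\cite{s-s}, \cite{step}.

The alternatives for which $W_{m,n}$ and $V_{m,n}$ are Pitman optimal were found by
Stepanova \cite{step}. The case of $S_{m,n}$, which appeared to be harder, is the main
theorem of Nazarov and Stepanova \cite[Sec.~4.3]{ns1}. Their proof has two stages.
The slope of the test is first computed from an associated $U$-statistic, by local
asymptotic normality and Le Cam's third lemma. The efficiency is then maximized over a
Sobolev-type space: the Lagrange principle gives a partial differential equation of
order $2m$ with non-standard boundary conditions, whose Green function is constructed
and integrated. In \cite[Sec.~4.2]{ns2} the same authors treat a wider class of models,
again through the Green function. There they refer to Quessy \cite[Cor.~1 and
Sec.~4.4]{quessy} for the limit law and for comparison. (We rely on \cite{ns1} and
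\cite{ns2} for the contents of \cite{quessy} and \cite{step}.)

The proof below removes the second stage and makes the first one elementary. Since the
ranks in each coordinate have a fixed sum, $S_{m,n}$ is proportional to an average of
the polynomial
\begin{gather}\label{psi}
\psi(\xb)=\sum_{|U|\geq2}\ \prod_{j\in U}(1-2x_j)
\end{gather}
over the normalized ranks. Here and below $U$ runs over subsets of $\{1,\ldots,m\}$.
The fixed sum is also the reason why the ranks can be replaced by the observations.
The efficiency is therefore the squared cosine of the angle between $\psi$ and the
score function of the model, and it equals one only when they are proportional.

The ideas used are classical. Approximating a rank statistic in mean square under the
null hypothesis, and then changing the measure, is H\'ajek's method \cite{hs}. The
interpretation of Pitman efficiency as a squared correlation is in \cite{eeden} and
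\cite{hs}, and in \cite{gv} for bivariate copulas. Decompositions of independence
statistics over the sets $|U|\geq2$ go back to Deheuvels \cite{deh}; their behaviour
under local alternatives is studied in \cite{gqr} and \cite{nr}. A multiple of $\psi$
already occurs in the proof of Lemma~1 of \cite{ns1}, as the projection of the kernel
of the $U$-statistic, but it is not used there for the extremal problem. Our
contribution is to read $\psi$ off (\ref{S}) directly and to derive the whole theorem
from it.

Section 2 fixes the model and the notion of optimality. The limit law of $S_{m,n}$ is
obtained in Section 3, and the Theorem is stated and proved in Section 4.2. The remarks
and examples that follow it are not needed for the proof.

\section{Multivariate model}

\subsection{Assumptions}

Let $I^m=[0,1]^m$, and let $(\cdot,\cdot)$ and $\|\cdot\|$ be the scalar product and the
norm of ${\bf L}_2(I^m)$. As in \cite{ns1}, the class ${\cal F}_m$ consists of the
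absolutely continuous cdfs
\begin{gather}\label{mod}
F_\theta(\xb)=\prod_{j=1}^m x_j+\theta\,\Omega_m(\xb),\quad \xb\in I^m,
\end{gather}
defined for small $\theta\geq0$, whose {\it dependence function} $\Omega_m$ has the
following properties:

\medskip
{\bf (C1)} $\Omega_m$ is nonnegative;

{\bf (C2)} $\Omega_m$ vanishes if one argument is $0$ or if $m-1$ arguments are $1$;

{\bf (C3)} setting one argument to $1$ turns $\Omega_m$ into $\Omega_{m-1}$;

{\bf (C4)} $\omega_m=\partial^m\Omega_m/\partial x_1\ldots\partial x_m$ exists almost
everywhere, in any order of differentiation, and $0<\|\omega_m\|<\infty$.

\medskip
\n Thus $F_\theta$ has uniform margins and density $f_\theta=1+\theta\omega_m$, and
\begin{gather}\label{int}
\Omega_m(\xb)=\int_0^{x_1}\!\!\ldots\int_0^{x_m}\omega_m(\yb)\,d\yb,
\qquad \int_{I^m}\omega_m(\yb)\,d\yb=0.
\end{gather}
We write $\Pb_\theta$ and $\E_\theta$ for probability and expectation when the sample is
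drawn from $F_\theta$. Under the hypothesis $H_0:\theta=0$ all the $X_{ij}$ are
independent and uniform on $[0,1]$.

\subsection{Local alternatives and Pitman optimality}

Fix $\alpha\in(0,1)$ and put $z_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard
normal cdf. A sequence of tests has {\it slope} $s$ if, for each $h\geq0$, its power at
$\theta=h/\sqrt n$ tends to $1-\Phi(z_\alpha-hs)$. Its {\it absolute efficiency} is the
ratio of $s^2$ to the Fisher information $\|\omega_m\|^2$ at $\theta=0$. Following
\cite[Sec.~4]{ns1}, we call the sequence {\it Pitman optimal} if this ratio equals one.
The reason for the name is recalled in Remark 2.

\section{Rank representation and asymptotic normality}

Put
$$Y_{ij}=1-2X_{ij},\qquad Y^*_{ij}=1-\frac{2R_{ij}}{n+1}.$$
These variables lie in $[-1,1]$. Ties have probability zero, so
\begin{gather}\label{zero}
\sum_{i=1}^n Y^*_{ij}=0,\quad j=1,\ldots,m.
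\end{gather}
Substitute $n+1-R_{ij}=\frac{n+1}{2}(1+Y^*_{ij})$ in (\ref{S}) and expand the product.
The constant term cancels, and the linear terms vanish by (\ref{zero}). What remains is
\begin{gather}\label{rep}
\sqrt n\,S_{m,n}=\kappa_nT_n,\qquad
T_n=\frac1{\sqrt n}\sum_{i=1}^n\sum_{|U|\geq2}\ \prod_{j\in U}Y^*_{ij},
\end{gather}
where
$$\kappa_n=\frac{(n+1)^m}{2^mC_{m,n}}\to\kappa=\frac{m+1}{2^m-m-1}>0.$$
Dropping the stars in $T_n$ gives the sum of independent terms
$$L_n=\frac1{\sqrt n}\sum_{i=1}^n\psi(\Xb_i).$$

\medskip
\n\textbf{Lemma 1.} \textsl{As $n\to\infty$, $\E_0(T_n-L_n)^2\to0$.}

\medskip
\n\textbf{Proof.} By the triangle inequality it suffices to treat one set $U$, of size
$k\geq2$. The differences $D_i=\prod_{j\in U}Y^*_{ij}-\prod_{j\in U}Y_{ij}$ are
exchangeable, so
$$\E_0\left(\frac1{\sqrt n}\sum_{i=1}^nD_i\right)^2=\E_0D_1^2+(n-1)\,\E_0D_1D_2.$$
The law of large numbers, applied given $X_{1j}$, shows that $R_{1j}/(n+1)\to X_{1j}$
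almost surely. Hence $\E_0D_1^2\to0$ by bounded convergence.

Under $H_0$ the columns $(X_{1j},\ldots,X_{nj})$ are independent and identically
distributed, and $\E_0Y_{11}Y_{21}=0$. Multiplying out $D_1D_2$ therefore gives
$$\E_0D_1D_2=a^k-2b^k,\qquad a=\E_0Y^*_{11}Y^*_{21},\quad b=\E_0Y_{11}Y^*_{21}.$$
Multiply (\ref{zero}), with $j=1$, by $Y^*_{11}$ or by $Y_{11}$ and take expectations:
$$(n-1)a=-\E_0(Y^*_{11})^2,\qquad (n-1)b=-\E_0Y_{11}Y^*_{11}.$$
Thus $|a|,|b|\leq1/(n-1)$. Since $k\geq2$, we get
$(n-1)|\E_0D_1D_2|\leq3/(n-1)\to0$. \done

We use Lindeberg's central limit theorem in the following form. For each $n$ let
$\xi_{n1},\ldots,\xi_{nn}$ be i.i.d.\ and bounded by a constant not depending on $n$. If
$\sqrt n\,\E\xi_{n1}\to\mu$ and $\Var\,\xi_{n1}\to\sigma^2>0$, then
$n^{-1/2}\sum_i\xi_{ni}\tod{\cal N}(\mu,\sigma^2)$.

\bigskip
\n\textbf{Lemma 2.} \textsl{Let $F_\theta\in{\cal F}_m$ and $h\geq0$. Under
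$\theta=h/\sqrt n$,}
$$T_n\tod{\cal N}\left(h(\psi,\omega_m),\,\|\psi\|^2\right),\quad n\to\infty.$$

\n\textbf{Proof.} The polynomial $\psi$ is not zero, and its integral over $I^m$
vanishes. So the bounded variables $\psi(\Xb_i)$ have mean $\theta(\psi,\omega_m)$ and
variance $\|\psi\|^2+O(\theta)$, and $L_n$ has the stated limit law. The likelihood ratio
$\Lambda_n=\prod_{i=1}^n(1+\theta\omega_m(\Xb_i))$ satisfies, by (\ref{int}),
$$\E_0\Lambda_n^2=\left(1+h^2\|\omega_m\|^2/n\right)^n\leq e^{h^2\|\omega_m\|^2}.$$
The Cauchy--Schwarz inequality and Lemma 1 now give
\begin{gather}\label{change}
\E_\theta|T_n-L_n|=\E_0\Lambda_n|T_n-L_n|
\leq\left(\E_0\Lambda_n^2\cdot\E_0(T_n-L_n)^2\right)^{1/2}\to0.
\end{gather}
Hence $T_n$ has the same limit law as $L_n$. \done

\section{Asymptotic efficiency}

\subsection{Slope and absolute efficiency}

By (\ref{rep}) and Lemma 2 with $h=0$, the test of asymptotic level $\alpha$ rejects
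$H_0$ when $\sqrt n\,S_{m,n}>\kappa\|\psi\|z_\alpha$. By the same lemma its power at
$\theta=h/\sqrt n$ tends to $1-\Phi(z_\alpha-h(\psi,\omega_m)/\|\psi\|)$. Its slope and
absolute efficiency are therefore
\begin{gather}\label{eff}
s=\frac{(\psi,\omega_m)}{\|\psi\|},\qquad
e_S(\Omega_m)=\frac{(\psi,\omega_m)^2}{\|\psi\|^2\,\|\omega_m\|^2}.
\end{gather}

\subsection{Most favourable alternative}

\n\textbf{Theorem} (Nazarov and Stepanova \cite{ns1}). \textsl{For
$F_\theta\in{\cal F}_m$, a necessary and sufficient condition for Pitman optimality of
the tests based on $S_{m,n}$ is that, for some $C>0$,}
\begin{gather}\label{op}
\Omega_m(\xb)=C\prod_{j=1}^m x_j\left(\prod_{j=1}^m(2-x_j)+\sum_{j=1}^m x_j-(m+1)\right),
\quad\xb\in I^m.
\end{gather}

\n\textbf{Proof.} By (\ref{eff}) and the case of equality in the Cauchy--Schwarz
inequality, $e_S(\Omega_m)=1$ if and only if $\omega_m=C\psi$ almost everywhere for some
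$C\neq0$. The functions $\omega_m$ and $\Omega_m$ determine each other through
(\ref{int}), and $\int_0^x(1-2y)\,dy=x(1-x)$. So the condition is equivalent to
\begin{gather}\label{op2}
\Omega_m(\xb)=C\left(\prod_{j=1}^m x_j\right)\sum_{|U|\geq2}\ \prod_{j\in U}(1-x_j).
\end{gather}
Here {\bf (C1)} forces $C>0$. The sum equals $\prod_j(2-x_j)-1-\sum_j(1-x_j)$, so
(\ref{op2}) is (\ref{op}). \done

\n\textbf{Remark 1.} The optimal alternative does belong to ${\cal F}_m$. Conditions
{\bf (C1)}--{\bf (C4)} can be read off (\ref{op2}), and $1+\theta C\psi$ is a density for
small $\theta$ because $\psi$ is bounded. Also, (\ref{eff}) agrees with the efficiency
formula of \cite{ns1}. The products in (\ref{psi}) are orthogonal, with squared norms
$3^{-|U|}$, so
$$\|\psi\|^2=(4/3)^m-m/3-1.$$
The difference $\psi(\xb)-2^m\prod_j(1-x_j)$ is an affine function, and it is orthogonal
to $\omega_m$ because the margins of $F_\theta$ do not depend on $\theta$. Hence, by
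(\ref{int}) and Fubini's theorem, $(\psi,\omega_m)=2^m\int_{I^m}\Omega_m(\xb)\,d\xb$. In
particular, $s\geq0$.

\medskip
\n\textbf{Remark 2.} The definition in Section 2.2 reflects the classical fact that
$\|\omega_m\|$ is the supremum of all slopes; see \cite[Th.~15.4]{vaart}. For
completeness we give the Neyman--Pearson argument. Let $\theta=h/\sqrt n$ with $h>0$, and
put $\tau=h\|\omega_m\|$. Since $\omega_m\in{\bf L}_2(I^m)$, under $H_0$ we have
$\max_i|\theta\omega_m(\Xb_i)|\to0$ in probability. Expanding $\log\Lambda_n$ to second
order then gives $\Lambda_n\tod e^{\tau Z-\tau^2/2}$, with $Z$ standard normal. Take
$c=e^{\tau z_\alpha-\tau^2/2}$. Any tests $0\leq\varphi_n\leq1$ satisfy
$$\E_\theta\varphi_n-c\,\E_0\varphi_n\leq\E_0(\Lambda_n-c)^+
=1-\E_0\min(\Lambda_n,c)\to1-\Phi(z_\alpha-\tau)-c\alpha.$$
So no slope exceeds $\|\omega_m\|$. Conversely, for bounded $g\neq0$ with zero integral,
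the test based on $\sum_ig(\Xb_i)$ has slope $(g,\omega_m)/\|g\|$. This tends to
$\|\omega_m\|$ as $g\to\omega_m$ in ${\bf L}_2(I^m)$.

\medskip
\n\textbf{Remark 3.} The proof also covers the wider model of \cite{ns2}. There
(\ref{mod}) is replaced by differentiability in quadratic mean,
$\|\sqrt{f_\theta}-1-\theta\omega_m/2\|=o(\theta)$, and $\Omega_m\geq0$ is given by
(\ref{int}). Squaring gives $f_\theta=1+\theta\omega_m+o(\theta)$ in ${\bf L}_1(I^m)$, so
the limit law of $L_n$ is unchanged. In place of (\ref{change}) one uses the standard
fact that in such a family the alternatives $\theta=h/\sqrt n$ are contiguous to $H_0$
\cite[Th.~7.2 and Ex.~6.5]{vaart}. Thus $T_n-L_n\to0$ in probability under these
alternatives too, and the rest of the argument is the same.

\subsection{Examples}

Lemma 1 was proved for each set $U$ separately. So both lemmas and (\ref{eff}) remain
valid when the products in (\ref{psi}) and (\ref{rep}) carry coefficients $c_U$, not all
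zero. The same coefficients then appear in (\ref{op2}). This recovers the optimal
alternatives of \cite{step}.

\medskip
\n\textbf{Example 1.} For $W_{m,n}$, the substitution $R_{ij}=\frac{n+1}{2}(1-Y^*_{ij})$
gives $c_U=(-1)^{|U|}$. The optimal dependence functions are
$$C\prod_{j=1}^m x_j\left(\prod_{j=1}^m x_j-\sum_{j=1}^m x_j+m-1\right),\quad C>0.$$

\n\textbf{Example 2.} For $V_{m,n}$, the same substitution gives, up to a positive
factor, $c_U=1$ if $|U|=2$ and $c_U=0$ otherwise. The optimal dependence functions are
those of Farlie--Gumbel--Morgenstern type,
$$C\left(\prod_{j=1}^m x_j\right)\sum_{j<l}(1-x_j)(1-x_l),\quad C>0.$$
For these alternatives $\omega_m$ is proportional to the part of (\ref{psi}) with
$|U|=2$. By orthogonality, (\ref{eff}) gives $e_S(\Omega_m)=m(m-1)/(18\|\psi\|^2)$, the
value found in \cite[Example~2]{ns1}.

\end{document}
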